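\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{From Generic Data to Arbitrary Singularities:\\ The {\L}ojasiewicz Exponent of ReLU Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\L}ojasiewicz exponent of the training loss decides whether gradient flow converges exponentially or polynomially. It is natural to expect that generic data remove degeneracy and force the exponent $1/2$. We show that, for ReLU networks with squared loss, this is true at depth two and false from depth three on. Every singularity of an integer polynomial occurs in the loss of a deep network, on an attracting manifold, for an open set of datasets. In wide networks it also occurs, almost surely, for all large samples from any distribution with a positive density on normalized inputs and real labels. Consequently, on open sets of datasets and initializations, gradient flow can have exponent $1-2^{-\Omega(n)}$ with $n$ samples, or converge to a point that is not a local minimum. Two complementary theorems locate the boundary of this phenomenon. For almost all labels, every trajectory of a two-layer network converges exponentially, and at any depth so does every trajectory whose loss tends to zero.
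\end{abstract}

\section{Introduction}

A neural network is trained by running a gradient method on a non-convex empirical loss. The speed at which training settles is governed by the {\L}ojasiewicz gradient inequality (LGI), which bounds the gradient norm from below by a power $\theta$ of the remaining loss. The exponent $\theta=1/2$ is the Polyak--{\L}ojasiewicz (PL) condition and gives exponential convergence. Larger exponents give polynomial rates. \citet{liu2022} derived optimization and generalization bounds from such an inequality along the training path, which they call the Uniform-LGI, and their measurements led them to argue that exponents above $1/2$ are needed. This raises a basic question: \emph{are exponents above $1/2$ a real feature of neural network training, or an accident of special data that any amount of noise removes?}

Existing theory suggests the second answer. One line of work proves the PL condition for wide networks near initialization \citep{du2019,liuzhu2022} and for shallow networks on nearly orthogonal inputs \citep{boursier2022,dana2025}. Another shows that degeneracy disappears under perturbation, whether of the objective \citep{dil2016} or of the targets of a smooth network \citep{cooper2021,benning2025}. The familiar degenerate examples do not contradict this picture: (1) the slowly converging examples of \citet{liu2022} and \citet{xu2023} use an exactly zero label or an exact teacher; (2) the algebraically complicated solutions of \citet{bert2023} require exactly prescribed data; (3) the degenerate saddle at the origin of a deep network can be reached only from exactly balanced initializations.

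In this paper we answer the question for fully connected ReLU networks with squared loss. The answer depends on the depth. From depth three on, noise in the data excludes no polynomial singularity at all.

\textbf{Contributions.}
\begin{itemize}
\item We prove a universality theorem (Theorem~\ref{thm:univ}). For every integer polynomial $P$ with a critical zero at the origin, the loss of a network of depth at least three has the local normal form $\|a\|^2+\kappa P(z)$, with $\kappa>0$, on a manifold that attracts gradient flow in finite time. This persists under all small perturbations of inputs and labels, and occurs almost surely for large random samples.
\item We deduce that every exponent $1-1/p$, $p=3,4,\dots$, is attained on open sets of datasets and initializations, with $O(\log p)$ samples and neurons (Theorem~\ref{thm:slow} and Corollary~\ref{cor:exp}). Sets of local minimizers can have arbitrary algebraic singularities (Corollary~\ref{cor:min}).
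\item We show that both depth three and a nonzero limiting loss are necessary. Without either, the exponent is $1/2$ for almost all labels (Theorems~\ref{thm:two} and~\ref{thm:interp}).
\end{itemize}

\section{Main Results}

We fix the setting in Section~\ref{sec:setup}, state the universality theorem in Section~\ref{sec:univ}, and give the two complementary results in Section~\ref{sec:pl}.

\subsection{Setup and Notations}\label{sec:setup}

Let $\phi(t)=\max\{t,0\}$. A network of depth $D$ and hidden widths $m_1,\dots,m_{D-1}$ is the scalar function
\[
f(w,x)=W_D\,\phi(W_{D-1}\cdots\phi(W_1x)),\qquad w=(W_1,\dots,W_D),\quad x\in\R^d .
\]
All weights are trained. For a sample $\{(x_i,y_i)\}_{i=1}^n$ with input matrix $X\in\R^{n\times d}$, put
\[
f(w)=(f(w,x_i))_{i\le n},\qquad r=f(w)-y,\qquad \cL_n(w)=\tfrac1{2n}\|r\|^2 .
\]
Let $\cJ(w)$ be the convex hull of the Jacobians of $f$ that backpropagation produces when each occurrence of $\phi'(0)$ may take any value in $[0,1]$. Set $\partial\cL_n(w)=\{J^\top r/n:J\in\cJ(w)\}$. This set contains the Clarke subdifferential \citep{bp2021}. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot w\in-\partial\cL_n(w^{(t)})$ for almost every $t$. Our statements apply to all such curves.

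An absolutely continuous function has derivative zero almost everywhere on its zero set. Induction over the layers therefore gives $\frac{d}{dt}f(w^{(t)})=J\dot w$ for almost every $t$ and all $J\in\cJ(w^{(t)})$. Hence
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\cL_n(w^{(t)})=-\|\dot w\|^2 .
\end{equation}
Gradient flows exist locally from every point \citep{aubin1984}, and by \eqref{eq:energy} they extend to all $t\ge0$. Write $\cL_\infty$ for the limiting loss. A trajectory \emph{satisfies the LGI with exponent $\theta$ and constant $c>0$} if
\begin{equation}\label{eq:lgi}
\|\dot w\|\ge c\,\big(\cL_n(w^{(t)})-\cL_\infty\big)^{\theta}\quad\text{for almost every sufficiently large }t .
\end{equation}
This is the Uniform-LGI on a tail of the path. The least $\theta\ge1/2$ for which it holds is the \emph{exponent of the trajectory}. If $\theta=1/2$, then \eqref{eq:energy} shows that the loss gap is $O(e^{-c^2t})$ and that the remaining path length is at most $2c^{-1}$ times its square root. In particular, $w^{(t)}$ converges exponentially.

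\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm. We write $A\asymp B$ if $A/B$ stays between two positive constants. The set of normalized inputs with a bias coordinate is $\cX=\{(\xi,1)\in\R^d:\|\xi\|=1\}$.

\subsection{Universality from Depth Three}\label{sec:univ}

Call $P\in\mathbb Z[z_1,\dots,z_k]$ \emph{admissible} if $P(0)=0$ and $\nabla P(0)=0$. Its \emph{size} is $k$ plus the least number of operations $(a,b,c)\mapsto ab+c$ that compute it from $0,1,-1,z_1,\dots,z_k$. For example, $z^p$ has size $O(\log p)$.

\begin{definition}\label{def:sing}
The loss \emph{has the singularity $P$ at $w^*$} if there are a smooth submanifold $\cM\ni w^*$ of the parameter space and $c>0$ such that the following hold for all $w$ near $w^*$ and all $g\in\partial\cL_n(w)$. Here $\pi$ is the nearest-point projection onto $\cM$ and $\delta=\|w-\pi(w)\|$.
\begin{itemize}
\item[(S1)] In suitable smooth coordinates $(z,a,b)$ on $\cM$, centered at $w^*$, and with a smooth function $\kappa>0$,
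\[
\cL_n|_{\cM}=\cL_n(w^*)+\|a\|^2+\kappa(z,a,b)\,P(z).
\]
\item[(S2)] $\cL_n(w)-\cL_n(\pi(w))\ge c\delta$ and $\langle g,w-\pi(w)\rangle\ge c\delta$.
\item[(S3)] The orthogonal projection of $g$ onto $T_{\pi(w)}\cM$ equals $\nabla_{\cM}\cL_n(\pi(w))+O(\delta)$, where $\nabla_\cM$ is the Riemannian gradient.
\end{itemize}
\end{definition}

By (S2), $\cM$ is the floor of a sharp valley, which nearby trajectories reach in finite time. By (S3), they then follow the Riemannian gradient flow of the function in (S1). The definition thus constrains the loss in every parameter direction.

A sample is \emph{$\varepsilon$-close} to a reference sample of $N$ points if it splits into $N$ groups, where the $j$-th group lies within distance $\varepsilon$ of the $j$-th reference point and makes up a fraction within $\varepsilon$ of $1/N$.

\begin{theorem}[Universality]\label{thm:univ}
There is an absolute constant $C_0$ with the following property. Let $d\ge13$, and consider networks of any depth $D\ge3$ with $m_3,\dots,m_{D-1}\ge2$.
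\begin{enumerate}
\item For every admissible $P$ of size $s$, there are a sample $S^\circ$ of $N\le C_0sd$ points in $\cX\times\R$ and $\varepsilon>0$ such that the following holds. For every sample in $\R^d\times\R$ that is $\varepsilon$-close to $S^\circ$, and all $m_1,m_2\ge C_0s$, the loss has the singularity $P$ at some point.
\item Let $(x_i,y_i)_{i\ge1}$ be i.i.d.\ with a positive density on $\cX\times\R$. Almost surely, for every admissible $P$, all sufficiently large $n$, and all $m_1,m_2\ge n$, the loss $\cL_n$ has the singularity $P$ at a point that fits all but at most $N$ samples exactly.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:univ}. With $n=N$, part~1 gives an open set of datasets. It also covers arbitrarily large samples drawn near $S^\circ$ at fixed width, so the singularity is not averaged away by more data. Part~2 applies, for example, to uniform inputs labelled by any measurable target plus Gaussian noise.

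The proof rests on constraints that do not involve the data. Let $u_j$ be the first-layer weight vectors. On inputs that activate exactly a set $S$ of them, a second-layer neuron has preactivation $\langle\beta,x\rangle$ with $\beta=\sum_{j\in S}W_ju_j$. Three groups of samples turn the kink of this neuron into an exact penalty for the vector equation $\beta=0$. Perturbing the data changes the strength of the penalty but leaves the equation unchanged. Such equations express linear dependence, linear dependence encodes ruler constructions, and ruler constructions evaluate polynomials.

\subsection{Where the Exponent Is Generically \texorpdfstring{$1/2$}{1/2}}\label{sec:pl}

At depth two, write $f(w,x)=\sum_{j=1}^m v_j\phi(u_j^\top x)$ and $\Gamma(w)=\sum_j\max\{\|u_j\|^2-v_j^2,0\}$.

\begin{theorem}[Depth two]\label{thm:two}
Fix any $X$. For every $y$ outside a finite union of proper linear subspaces of $\R^n$ and every $\Gamma_0\ge0$, there is $c=c(X,y,\Gamma_0)>0$ with the following property. At every width, every gradient flow with $\Gamma(w^{(0)})\le\Gamma_0$ satisfies the LGI with exponent $1/2$ and constant $c$.
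\end{theorem}

\begin{theorem}[Interpolation]\label{thm:interp}
Fix any $X$, any depth and any widths. For almost every $y$ there is $\ell_0>0$ such that every gradient flow whose loss falls below $\ell_0$ converges exponentially to a point of zero loss and has exponent $1/2$.
\end{theorem}

The proofs are in Appendices~\ref{app:two} and~\ref{app:interp}. Neither theorem assumes that the trajectory is bounded. For smooth semialgebraic models, the analogue of Theorem~\ref{thm:interp} follows from the Sard theorem of \citet{kos2000}; see \citet{ioffe2007} for set-valued Sard theorems. We give a direct proof for backpropagation Jacobians.

\section{Applications}

We now specialize the polynomial in Theorem~\ref{thm:univ}.

\subsection{Slow Convergence on Open Sets}

\begin{theorem}\label{thm:slow}
Suppose the loss has the singularity $z^p$ for an integer $p\ge3$. There is a nonempty open set of initializations from which every gradient flow converges to some $w^{(\infty)}$ and, as $t\to\infty$,
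\[
\cL_n(w^{(t)})-\cL_\infty\asymp t^{-\frac{p}{p-2}},\qquad
\|w^{(t)}-w^{(\infty)}\|\asymp t^{-\frac1{p-2}},\qquad
\|\dot w\|\asymp\big(\cL_n(w^{(t)})-\cL_\infty\big)^{1-\frac1p}.
\]
The limit is a local minimum if $p$ is even, and is not one if $p$ is odd. For all sufficiently large $k_0$, the first two estimates also hold, with $t=\log k$, for the iteration $w_{k+1}\in w_k-(k+k_0)^{-1}\partial\cL_n(w_k)$.
\end{theorem}

The proof is in Appendix~\ref{app:slow}. Together with Theorem~\ref{thm:univ}, it immediately gives the following.

\begin{corollary}\label{cor:exp}
For every $k\ge2$, there are a three-layer network of width $O(k)$ and a nonempty open set of samples of $O(k)$ points in $\R^{13}\times\R$ such that, for each of these samples, gradient flow has exponent $1-2^{-k}$ from a nonempty open set of initializations. In the setting of Theorem~\ref{thm:univ}(2), the supremum of the exponents below $1$ attained from open sets of initializations tends to $1$ almost surely as $n\to\infty$.
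\end{corollary}

\textbf{Comparison.} General results give some exponent $\theta<1$ near each critical point \citep{bdl2007}, and hence some polynomial rate for bounded trajectories; see also \citet{eberle2021}. Corollary~\ref{cor:exp} shows that generic data do not improve this to any fixed exponent. The factor $1/(1-\theta)$ in the bounds of \citet{liu2022} can be exponential in the sample size. For their two-layer model, in contrast, Theorem~\ref{thm:two} identifies the exponent as $1/2$ whenever the labels have a density given the inputs. Their neural network experiments use the cross-entropy loss, which our results do not cover.

\subsection{Sets of Local Minimizers}

\begin{corollary}\label{cor:min}
Let $Z\ni0$ be the common real zero set of integer polynomials $Q_1,\dots,Q_q$. In both settings of Theorem~\ref{thm:univ}, the loss has a local minimum near which the set of minimizers is diffeomorphic to a neighborhood of the origin in $Z\times\R^l$, for some $l$.
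\end{corollary}

\begin{proof}
Take $P=\sum_iQ_i^2$. By (S1) and (S2), $\cL_n(w)\ge\cL_n(w^*)$ near $w^*$, with equality exactly when $w\in\cM$, $a=0$ and $z\in Z$.
\end{proof}

\textbf{Comparison.} Local analyses often assume that minimizers form a manifold with quadratic growth transverse to it \citep{fehrman2020}. For $C^2$ losses this is equivalent to the PL condition \citep{rebjock2023}. For deep ReLU networks, both the manifold structure and the quadratic growth fail on open sets of data. \citet{czarnecki2019} showed that low-dimensional \emph{slices} of the loss can approximate any pattern. An approximate slice does not determine the minimizers, the exponent or the dynamics, whereas Definition~\ref{def:sing} does.

\section{Related Works}

\textbf{{\L}ojasiewicz exponents in training.} Exponential convergence is known under assumptions on the width, the initialization or the input geometry \citep{du2019,liuzhu2022,boursier2022,dana2025}. \citet{ouyang2024} show that the exponent of Hadamard-parametrized $\ell_1$-regularized least squares is $1/2$ or $3/4$ according to whether strict complementarity holds. Our condition on $y$ in Theorem~\ref{thm:two} plays a similar role.

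\textbf{Genericity.} A generic linear perturbation of a semialgebraic function has quadratic growth at its local minima \citep{dil2016}. \citet{cooper2021} uses Sard's theorem for the interpolating solutions of smooth networks, and \citet{benning2025} prove generic nondegeneracy at nonredundant minimizers of shallow analytic networks. Theorem~\ref{thm:univ} shows that perturbing the data of a deep ReLU network is much weaker than perturbing its objective. The importance of nondifferentiable minima was pointed out by \citet{laurent2018}. Conditions (S2) and (S3) are a form of partial smoothness \citep{lewis2002}, and the passage to dynamics on the manifold is in the spirit of \citet{lewistian2022}.

\textbf{Universality.} Encoding arithmetic by incidences goes back to von Staudt, and underlies the universality theorems of \citet{mnev1988} and \citet{vakil2006}. Replacing a point by a pair of vectors is the Lawrence construction; see \citet{rg1996}. We also use the neighborliness of the moment curve. \citet{abrahamsen2021} and \citet{bert2023} encode polynomial equations in training problems, the latter in two-layer ReLU networks with two outputs. Their encodings live at zero loss on exact data. Our contribution is an encoding by exact penalties that survives perturbation of all the data and determines the training dynamics.

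\section{Conclusion}

For ReLU networks with squared loss, generic labels force the exponent $1/2$ at depth two and, at any depth, when the data are interpolated. Outside these two cases every integer polynomial singularity occurs stably, and the exponent can be exponentially close to $1$. Exponents above $1/2$ are therefore needed in any theory that covers deep networks from almost every initialization. The minima we construct have positive loss, and we do not claim that they are global. We have also not estimated the size of their basins or the sample size needed in Theorem~\ref{thm:univ}(2). These questions remain open.

\appendix

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

We first encode $P$ by incidences, and the incidences by equations on the weights. We then build a sample that penalizes these equations exactly, and verify Definition~\ref{def:sing}.

\subsection{A ruler construction}

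Regard nonzero vectors of $\R^3$ as points of the projective plane. Put $[a,b]=(a,b,1)$, and write $q\vee q'$ for the line through $q$ and $q'$. Start with the \emph{frame}
\[
E_1=(1,0,0),\qquad E_2=(0,1,0),\qquad O=[0,0],\qquad I=[1,1],
\]
and the \emph{input points} $[z_i,z_i]$. A number $a$ is stored as $[a,a]$. The operation $t=ab+c$ is carried out by
\begin{align*}
[a,b]&=([a,a]\vee E_2)\cap([b,b]\vee E_1), & (1,a,0)&=(O\vee[1,a])\cap(E_1\vee E_2),\\
[b,t]&=([0,c]\vee(1,a,0))\cap([b,b]\vee E_2), & [t,t]&=([b,t]\vee E_1)\cap(O\vee I),
\end{align*}
where the first rule supplies $[1,a]$ and $[0,c]$. The constant $-1$ comes from
\[
[-1,0]=([0,1]\vee(1,1,0))\cap(O\vee E_1),\qquad [-1,-1]=([-1,0]\vee E_2)\cap(O\vee I).
\]
For all real values of the arguments, each line joins two distinct points and each intersection is of two distinct lines.

We obtain a list of $O(s)$ nonzero vectors $q_j^\circ(z)$, polynomial in $z$. Appending the operation $P\cdot1+0$ if necessary, the list ends with $q^\circ_{\rm out}=[P(z),P(z)]$, produced by an intersection with $O\vee I$. Every step creates a new index, even if its point coincides with an earlier one.

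Each input point $j$ gives a \emph{triple} of indices $\{j,O,I\}$. Each intersection gives two triples, one for each line. All these triples are distinct. A triple $e$ with newest index $j$ carries a unique relation
\[
\sum_{i\in e}\lambda^\circ_{ei}(z)\,q_i^\circ(z)=0,\qquad\lambda^\circ_{ej}=1,
\]
whose coefficients are smooth in $z$. Let $e_0=\{{\rm out},O,I\}$.

\subsection{Equations on the weights}

Write $\R^d=\R^3\oplus\R^9\oplus\R^{d-12}$, and let $\mathsf m(t)=(1,t,\dots,t^8)$ lie in the second summand. We use three first-layer neurons, whose weight vectors are the columns of $B\in\R^{d\times3}$, and two more, $u_j$ and $u_j'$, for each index $j$.

Let $\cC$ consist of all indices and all triples. Each $e\in\cC$ has its own second-layer neuron and a \emph{support} $S_e$ of first-layer neurons:
\[
S_j=\{u_j,u_j'\}\cup\{\text{columns of }B\}\ \text{ for an index }j,\qquad
S_e=\{u_i,u_i':i\in e\}\ \text{ for a triple }e .
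\]
No one of these supports contains another. Let $W_{e,u}$ be the weight from $u$ to neuron $e$. Put $S_0=\{u_I,u_I'\}$, where the symbol $0$ is not in $\cC$, and define
\[
\hat\beta_e=\sum_{u\in S_e}W_{e,u}\,u\quad(e\in\cC),\qquad \hat\beta_0=\sum_{u\in S_0}W_{e_0,u}\,u .
\]
The parameters that appear in these sums form the \emph{core} $\omega$.

Choose distinct integers $t_j$ and define a core point $\omega(z)$ as follows. The matrix $B$ is the inclusion of $\R^3$, and
\[
u_j=\mathsf m(t_j),\qquad u'_j=u_j+Bq_j^\circ(z).
\]
The neuron of an index $j$ has weights $-1$, $1$ and $-q_j^\circ(z)$ on $u_j$, $u_j'$ and $B$. The neuron of a triple $e$ has weights $-\lambda^\circ_{ei}(z)$ and $\lambda^\circ_{ei}(z)$ on $u_i$ and $u_i'$. Then $\omega(z)$ belongs to
\[
\cM_0=\{\omega:\hat\beta_e=0\text{ for all }e\in\cC\}.
\]

\begin{lemma}\label{lem:core}
Near $\omega(0)$, the set $\cM_0$ is a smooth manifold and $\dist(\omega,\cM_0)\le C\sum_{e\in\cC}\|\hat\beta_e\|$. On it there are a submersion $z:\cM_0\to\R^k$ vanishing at $\omega(0)$ and a smooth map $\chi:\cM_0\to\R^d\setminus\{0\}$ such that $\hat\beta_0=P(z)\chi$.
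\end{lemma}

\begin{proof}
For each $j$, fix a complement of $\R^3\oplus\R\,\mathsf m(t_j)$ in $\R^d$. Near $\omega(0)$ we can write uniquely
\[
u_j'=Bq_j+\tau_ju_j+\nu_j,
\]
with $q_j\in\R^3$, $\tau_j\in\R$ and $\nu_j$ in that complement. For $u_j\in S_e$, set $\lambda_{ej}=W_{e,u_j'}$ and $\mu_{ej}=W_{e,u_j}+\tau_j\lambda_{ej}$. Let $h_j\in\R^3$ be the weights of neuron $j$ on $B$. Then $(B,u,q,\tau,\nu,\lambda,\mu,h)$ are smooth coordinates on the core, and
\begin{align*}
\hat\beta_j&=B(\lambda_{jj}q_j+h_j)+\mu_{jj}u_j+\lambda_{jj}\nu_j&&\text{for an index }j,\\
\hat\beta_e&=B\sum_{i\in e}\lambda_{ei}q_i+\sum_{i\in e}\mu_{ei}u_i+\sum_{i\in e}\lambda_{ei}\nu_i&&\text{for a triple }e.
\end{align*}
Let $\Theta$ be the vector that lists all the quantities
\[
\nu_j,\qquad\mu_{ej},\qquad\lambda_{jj}q_j+h_j,\qquad\sum_{i\in e}\lambda_{ei}q_i\ \ (e\text{ a triple}).
\]
Since $\lambda_{jj}$ is close to $1$, the first formula is a direct-sum decomposition that controls $\nu_j$, $\mu_{jj}$ and $\lambda_{jj}q_j+h_j$. The columns of $B$ and any three of the $u_i$ are linearly independent, so the second formula then controls the remaining entries. Hence $\sum_{e\in\cC}\|\hat\beta_e\|\asymp\|\Theta\|$.

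We check that $\Theta$ is a submersion at $\omega(0)$. The variables $\nu_j$, $\mu_{ej}$ and $h_j$ each occur in just one block, with identity derivative. It therefore suffices to treat the triple blocks, which we do in the order of construction. The block of an input point $j$ has identity derivative in $q_j$. For an intersection with triples $e=\{j,i_1,i_2\}$ and $e'=\{j,i_3,i_4\}$, the derivative of the two blocks in $q_j$ and four of the $\lambda$'s is
\[
\big(\dot q_j+\dot\lambda_{ei_1}q_{i_1}+\dot\lambda_{ei_2}q_{i_2},\ \ \dot q_j+\dot\lambda_{e'i_3}q_{i_3}+\dot\lambda_{e'i_4}q_{i_4}\big).
\]
This is onto $\R^6$, because the two lines are distinct and so $q_{i_1},\dots,q_{i_4}$ span $\R^3$. These variables do not occur in earlier triple blocks. Thus $D\Theta$ is block triangular with surjective diagonal blocks. This proves the first sentence of the lemma.

Let $T\in GL_3(\R)$ be the unique map that sends $q_{E_1},q_{E_2},q_O$ to multiples of $E_1,E_2,O$ and sends $q_I$ to $I$. It is smooth in $\omega$ and equals the identity at every $\omega(z)$. On $\cM_0$, the newest point of each triple lies on the line through the other two, since its coefficient is close to $1$. For the $i$-th input point, $Tq_j$ is therefore a multiple of $[z_i,z_i]$ for a unique smooth function $z_i$. The resulting map $z$ has the right inverse $z\mapsto\omega(z)$, so it is a submersion.

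By induction along the construction, every $Tq_j$ is a nonzero multiple of $q_j^\circ(z)$. In particular $Tq_{\rm out}=\varrho\,[P(z),P(z)]$ with $\varrho$ smooth and nonzero. Apply $T$ to the relation of $e_0$ and take the first coordinate:
\[
\lambda_{e_0,I}=-\lambda_{e_0,{\rm out}}\,\varrho\,P(z).
\]
On $\cM_0$ we have $\hat\beta_0=\lambda_{e_0,I}Bq_I$. So $\chi=-\lambda_{e_0,{\rm out}}\,\varrho\,Bq_I$ has the required properties.
\end{proof}

Let $\pi_0$ be the nearest-point projection onto $\cM_0$ and $\delta=\|\omega-\pi_0(\omega)\|$. By the lemma, there are $c_1,C_1>0$, depending only on $P$ and $d$, such that near $\omega(0)$
\begin{equation}\label{eq:eb}
\sum_{e\in\cC}\|\hat\beta_e(\omega)\|\ge2c_1\delta,\qquad
\|\hat\beta_0(\omega)-\hat\beta_0(\pi_0(\omega))\|\le\tfrac12C_1\delta .
\end{equation}

\subsection{The reference sample}

For each $e\in\cC\cup\{0\}$, add a first-layer neuron $o_e$ with reference weight $\alpha_e^\circ=\mathsf m(t'_e)$, where the $t'_e$ are new distinct integers. The \emph{pattern} of an input is the set of first-layer neurons with positive preactivation; we always require the others to be strictly negative. At $\omega(0)$ we need the following groups of inputs:
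\[
\text{group }(e,1):\ \{o_e\},\qquad
\text{group }(e,2):\ \{o_e\}\cup S_e,\qquad
\text{group }(e,3):\ S_e\quad(e\ne0).
\]

Each pattern involves a set $\mathcal I$ of at most four of our integers. The polynomial $\frac12-\prod_{t'\in\mathcal I}(t-t')^2$ equals $\frac12$ on $\mathcal I$ and is at most $-\frac12$ at all other integers. Take its coefficients as the $\R^9$-component of $\xi$. Take a small multiple of $(1,1,1)$ as the $\R^3$-component, positive if $B$ is in the pattern and negative otherwise. After $\xi$ is normalized, $(\xi,1)$ has the required pattern.

So each pattern occurs on a nonempty relatively open subset of $\cX$, and such a subset spans $\R^d$. For group $(e,i)$ choose $d$ linearly independent inputs from it, and let $X_{e,i}$ be the invertible matrix with these rows. This gives $N=d(3|\cC|+2)$ inputs.

Choose $\sigma>0$ with $\|X_{e,3}\beta\|_1\ge2\sigma\|\beta\|$ for all $e\in\cC$ and all $\beta$. Put $\gamma_e^\circ=-X_{e,3}^\top\mathbf 1$ for $e\in\cC$. Let $\gamma_0^\circ$ be a positive multiple of $\chi(\omega(0))$ with $C_1\|\gamma_0^\circ\|\le\sigma c_1/4$. The labels of $S^\circ$ are
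\[
y_{e,1}=X_{e,1}\alpha_e^\circ+X_{e,1}^{-\top}\gamma_e^\circ,\qquad
y_{e,2}=X_{e,2}\alpha_e^\circ-X_{e,2}^{-\top}\gamma_e^\circ,\qquad
y_{e,3}=-2\cdot\mathbf 1 .
\]

Now take any sample of size $n$ that is $\varepsilon$-close to $S^\circ$. Let $\Sigma_{e,i}$ denote $N/n$ times the sum over the samples $(x,y)$ attached to group $(e,i)$. Define
\begin{align*}
Q_e(\alpha,\beta)&=\tfrac12\Sigma_{e,1}(x^\top\alpha-y)^2+\tfrac12\Sigma_{e,2}\big(x^\top(\alpha+\beta)-y\big)^2,\\
\alpha_e^*&=\arg\min_\alpha Q_e(\alpha,0),\qquad \gamma_e=\nabla_\beta Q_e(\alpha_e^*,0),\\
\Psi_e(\beta)&=\langle\gamma_e,\beta\rangle-\Sigma_{e,3}\,y\,\phi(x^\top\beta)\qquad(e\ne0).
\end{align*}
For $S^\circ$ itself, direct substitution gives $\alpha_e^*=\alpha_e^\circ$ and $\gamma_e=\gamma_e^\circ$. Since $2\phi(t)-t=|t|$, it also gives $\Psi_e(\beta)=\|X_{e,3}\beta\|_1$.

For an $\varepsilon$-close sample, $\alpha_e^*$ and $\gamma_e$ change by $O(\varepsilon)$, and $\Psi_e(\beta)$ changes by $O(\varepsilon)\|\beta\|$. Fix $\varepsilon$ so small that every input has positive last coordinate, each $Q_e(\cdot,0)$ is strictly convex, all patterns are preserved when $o_e$ has weight $\alpha_e^*$, and
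\begin{equation}\label{eq:open}
\Psi_e(\beta)\ge\sigma\|\beta\|,\qquad C_1\|\gamma_0\|\le\tfrac12\sigma c_1,\qquad\langle\gamma_0,\chi(\omega(0))\rangle>0 .
\end{equation}

\subsection{The point \texorpdfstring{$w^*$}{w*} and the loss near it}

The core of $w^*$ is $\omega(0)$, and $o_e=\alpha_e^*$. Unused first-layer neurons have weight $(0,\dots,0,-1)$, so they are strictly inactive.

The second-layer neuron $e\in\cC$ \emph{serves} the three groups $(e,i)$, and $e_0$ also serves the two groups $(0,i)$. Neuron $e$ has weight $1$ on $o_e$, and $e_0$ also has weight $1$ on $o_0$. All their remaining weights equal $-K$. On a group that $e$ does not serve, some active first-layer neuron has weight $-K$ into $e$. For groups of types $1$ and $2$ this is the corresponding neuron $o$, and for type $3$ it exists because the supports are not nested. For large $K$, each of these neurons is therefore strictly inactive outside the groups it serves. Unused second-layer neurons have all weights $-1$ and are strictly inactive.

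Let $\psi$ be the positively homogeneous function computed by the layers above the second, and put $v_l=\psi(\mathbf e_l)$ for the coordinate vectors $\mathbf e_l$. We can prescribe any signs $v\in\{\pm1\}^{m_2}$ so that no upper preactivation vanishes at any $\mathbf e_l$. For $D=3$, take $W_3=v^\top$. For $D>3$, give $W_3$ the rows $v^\top$ and $-v^\top$, fill the other rows with $-1$, and repeat with the signs $(1,-1,1,\dots,1)$. Then each $v_l$ is a smooth function of the upper weights near $w^*$. For part~1 we take all signs positive.

For $e\in\cC$, put $\alpha_e=v_eW_{e,o_e}o_e$ and $\beta_e=v_e\hat\beta_e$. Put $\alpha_0=v_{e_0}W_{e_0,o_0}o_0$ and $\beta_0=v_{e_0}\hat\beta_0$. Near $w^*$, each sample can activate only the second-layer neuron that serves it. The outputs on the groups $(e,1)$, $(e,2)$ and $(e,3)$ are therefore
\[
x^\top\alpha_e,\qquad x^\top(\alpha_e+\beta_e),\qquad\phi(x^\top\beta_e).
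\]
Let $H_e$ be the quadratic part of $Q_e$. Expanding at $(\alpha_e^*,0)$ gives the exact identity
\begin{equation}\label{eq:loss}
N\big(\cL_n(w)-\cL_n(w^*)\big)=\sum_{e\in\cC}\Big(\Psi_e(\beta_e)+\tfrac12\Sigma_{e,3}\,\phi(x^\top\beta_e)^2\Big)+\langle\gamma_0,\beta_0\rangle+\sum_{e\in\cC\cup\{0\}}H_e(\alpha_e-\alpha_e^*,\beta_e).
\end{equation}

\subsection{Proof of part 1}

Let $\cM$ be the product of $\cM_0$ with the space of all non-core parameters. Its projection $\pi$ changes only the core.

\emph{Condition (S1).} On $\cM$ we have $\beta_e=0$ for $e\in\cC$, and $\beta_0=P(z)v_{e_0}\chi$. So \eqref{eq:loss} equals
\[
\sum_{e\in\cC\cup\{0\}}H_e(\alpha_e-\alpha_e^*,0)+\tilde\kappa P(z),
\]
where $\tilde\kappa$ is smooth and $\tilde\kappa(w^*)=\langle\gamma_0,\chi(\omega(0))\rangle>0$. The vectors $o_e$ are free on $\cM$, so $(z,(\alpha_e)_e)$ is a submersion by Lemma~\ref{lem:core}. The forms $H_e(\cdot,0)$ are positive definite. A linear change of the variables $\alpha_e-\alpha_e^*$ gives $a$, and we complete $(z,a)$ to a coordinate system.

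\emph{Condition (S2).} Near $w^*$ all $v_e$ lie in $[\frac12,2]$. The last sum in \eqref{eq:loss} is smooth and has zero gradient at $w^*$. By \eqref{eq:eb} and \eqref{eq:open}, as $w\to w^*$,
\[
N\big(\cL_n(w)-\cL_n(\pi(w))\big)\ge\sigma c_1\delta-\tfrac12\sigma c_1\delta-o(1)\,\delta .
\]
This is the first inequality.

For the second, let $J\in\cJ(w)$ have rows $J_i$. We claim that
\begin{equation}\label{eq:row}
J_i\,(w-\pi(w))=f_i(w)-f_i(\pi(w))+O(\delta^2).
\end{equation}
Outside the groups of type $3$, no preactivation vanishes and this is Taylor's formula. In a group $(e,3)$ we have $f_i=\phi(\ell_i)$, where $\ell_i=x_i^\top\beta_e$ is smooth and vanishes on $\cM$. Backpropagation gives $J_i=\varsigma\,\nabla\ell_i(w)^\top$, with $\varsigma=1$ if $\ell_i(w)>0$ and $\varsigma=0$ if $\ell_i(w)<0$. If $\ell_i(w)=0$, all activations above the first layer vanish, and the same formula holds with some bounded $\varsigma$. In every case $\varsigma\ell_i(w)=\phi(\ell_i(w))$, and Taylor's formula for $\ell_i$ gives \eqref{eq:row}. Therefore, for $g=J^\top r/n$,
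\[
\langle g,w-\pi(w)\rangle=\tfrac1n\langle r,f(w)-f(\pi(w))\rangle+O(\delta^2)=\cL_n(w)-\cL_n(\pi(w))+O(\delta^2),
\]
which gives the second inequality.

\emph{Condition (S3).} In the groups of type $3$, $f_i$ vanishes on $\cM$ and $\nabla\ell_i(\pi(w))$ is normal to $\cM$. So the tangential part of $J_i$ is $O(\delta)$. All other $f_i$ are smooth. This proves (S3) and completes part~1.

\subsection{Proof of part 2}

Fix $P$. Almost surely, the sequence eventually contains a subsample $S'$ of $N$ points, one within $\varepsilon$ of each point of $S^\circ$. Apply the construction above to $S'$. Almost surely, all inputs are distinct and all labels are nonzero. Moreover, no input outside $S'$ lies on the hyperplane of a first-layer neuron constructed so far. Indeed, for each of the countably many choices of indices for $S'$, these hyperplanes are independent of the other samples.

For every remaining sample $x_i=(\xi_i,1)$, add a first-layer neuron $(\xi_i,-t)$, with $t<1$ so close to $1$ that it is strictly inactive on all other samples. Also add a second-layer neuron $l$ with weight $-1$ on all other first-layer neurons. Choose its weight on the new neuron so that its preactivation at $x_i$ is $|y_i|$, and prescribe $v_l=\operatorname{sign}y_i$. It is strictly inactive on all other samples. The neurons $e\in\cC$ get weight $-K$ on the new first-layer neurons, with $K$ large enough to make them strictly inactive outside $S'$. The original construction uses at most $3|\cC|+4\le N$ neurons in each layer, so width $n$ suffices.

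Now $n(\cL_n(w)-\cL_n(w^*))$ equals the right side of \eqref{eq:loss} for $S'$, plus $\frac12\sum_{i\notin S'}r_i^2$. The new residuals are smooth and vanish at $w^*$. Each has nonzero derivative in its own second-layer weight, which affects no other output. They can therefore be appended to the coordinates $a$ in (S1). Their squares have zero gradient at $w^*$, so the proofs of (S2) and (S3) are unchanged. There are countably many admissible polynomials, and the proof is complete. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We may assume $X\ne0$. After rescaling time, we work with $L=\frac12\|r\|^2$.

For each of the finitely many sign vectors $\tau=\operatorname{sign}(Xu)$, let $\Pi_\tau$ be the orthogonal projection onto $\{u':x_i^\top u'=0\text{ whenever }\tau_i=0\}$. Put $A_\tau=\operatorname{diag}(\mathbf 1_{\tau_i>0})X\Pi_\tau$, and write $A_j$ for the matrix of $u_j$. Then $\phi(Xu_j)=A_ju_j$. For $g\in\partial L(w)$, projecting each $u_j$-component by the corresponding $\Pi_\tau$ gives
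\begin{equation}\label{eq:G}
\|g\|^2\ge\sum_j\langle r,A_ju_j\rangle^2+\sum_jv_j^2\|A_j^\top r\|^2 .
\end{equation}

Let $\mathcal V$ be the finite family of all sums of ranges of the $A_\tau$, including $\{0\}$. Write $P_V$ and $P_V^\perp$ for the orthogonal projections onto $V$ and $V^\perp$, and let $\Lambda=\{\frac12\|P_V^\perp y\|^2:V\in\mathcal V\}$. If $\operatorname{ran}A_\tau\not\subset V$, then $A_\tau^\top P_V^\perp$ is a nonzero matrix. We exclude the labels in the kernels of these finitely many matrices. Then $\|A_\tau^\top P_V^\perp y\|\ge\gamma>0$ for all such pairs.

We claim that there is $\mu=\mu(X,y,\Gamma_0)>0$ such that
\begin{equation}\label{eq:globalPL}
\|g\|^2\ge\mu\min\{1,\dist(L(w),\Lambda)\}\qquad\text{whenever }\Gamma(w)\le\Gamma_0,\ g\in\partial L(w).
\end{equation}
Below, $C$ depends only on $X$, $y$ and $\Gamma_0$. Let $\rho\in(0,1]$. Call $\tau$ \emph{heavy} if the sum of $v_j^2$ over the neurons with sign vector $\tau$ is at least $\rho^2$. Let $V$ be the sum of the heavy ranges. The form $\sum_{\tau\text{ heavy}}\|A_\tau^\top\cdot\|^2$ has kernel $V^\perp$, and there are finitely many such forms. So \eqref{eq:G} gives
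\[
\|P_Vr\|\le C\|g\|/\rho .
\]

Let $\mathcal I=\{j:\operatorname{ran}A_j\not\subset V\}$, $b^2=\sum_{j\in\mathcal I}v_j^2$ and $h=\sum_{j\in\mathcal I}v_jA_ju_j$. No neuron in $\mathcal I$ has a heavy sign vector, so $b\le C\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:G},
\[
\|h\|\le\|X\|\,b\sqrt{b^2+\Gamma_0}\le Cb,\qquad|\langle r,h\rangle|\le b\|g\| .
\]
Since $f(w)-h\in V$, we have $r=\tilde r-P_V^\perp y$ with $\tilde r=P_Vr+P_V^\perp h$. Moreover $\|\tilde r\|\le C(\|g\|/\rho+b)$.

Fix $\rho$, and then $g_0>0$, so small that $\|g\|\le g_0$ implies $\|X\|\|\tilde r\|\le\gamma/2$. In that case $\|A_j^\top r\|\ge\gamma/2$ for all $j\in\mathcal I$, and \eqref{eq:G} improves the bound on $b$ to $b\le2\|g\|/\gamma$. Hence $\|h\|$ and $\|\tilde r\|$ are $O(\|g\|)$. Using $\langle P_V^\perp y,\tilde r\rangle=\langle P_V^\perp y,h\rangle=\langle\tilde r-r,h\rangle$, we obtain
\[
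L-\tfrac12\|P_V^\perp y\|^2=\tfrac12\|\tilde r\|^2-\langle\tilde r,h\rangle+\langle r,h\rangle=O(\|g\|^2).
\]
If $\|g\|>g_0$, then \eqref{eq:globalPL} holds with any $\mu\le g_0^2$. This proves the claim.

Every $g\in\partial L(w)$ satisfies $\langle u_j,g_{u_j}\rangle=v_jg_{v_j}$, so $\Gamma$ is constant along gradient flow. By \eqref{eq:energy}, $\|\dot w\|^2$ is integrable. Then \eqref{eq:globalPL} forces the limiting loss $L_\infty$ to lie in the finite set $\Lambda$. For large $t$, the right side of \eqref{eq:globalPL} equals $\mu(L-L_\infty)$, which is \eqref{eq:lgi} with $\theta=1/2$. \qed

\section{Proof of Theorem \ref{thm:interp}}\label{app:interp}

We use the following standard facts about semialgebraic sets and maps \citep{vdd1998}.
\begin{itemize}
\item A set of positive measure has nonempty interior, and every set has the same measure as its closure.
\item A family of nonempty sets has a semialgebraic selection.
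\item A map is $C^1$ near almost every point of its domain.
\item A function of one variable grows at most polynomially.
\item In a family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.
\end{itemize}

Define
\[
\nu(w)=(1+\|w\|)\min\{\|J^\top\lambda\|:J\in\cJ(w),\ \|\lambda\|=1\},\qquad K_\epsilon=\{f(w):\nu(w)\le\epsilon\},
\]
and $K=\bigcap_{\epsilon>0}\overline{K_\epsilon}$. These are all semialgebraic. We show that $K$ has measure zero.

Suppose instead that $K$ contains an open cube $U$. Each $K_\epsilon$ then has full measure in $U$. Select $w_\epsilon(y)$ for $y\in K_\epsilon$, semialgebraically in $(\epsilon,y)$, with $f(w_\epsilon(y))=y$ and $\nu(w_\epsilon(y))\le\epsilon$. Near almost every $y\in U$, the map $w_\epsilon$ is $C^1$ and the signs of all preactivations are constant. There, induction over the layers gives $J\,Dw_\epsilon=\mathrm{Id}$ for every $J\in\cJ(w_\epsilon(y))$. Applying this to the pair $(J,\lambda)$ that attains $\nu$ yields
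\begin{equation}\label{eq:large}
\frac{\|Dw_\epsilon(y)\|}{1+\|w_\epsilon(y)\|}\ge\frac1\epsilon\quad\text{for almost every }y\in U .
\end{equation}

Let $U_\epsilon=\{y\in U\cap K_\epsilon:\log(1+\|w_\epsilon(y)\|)\le\epsilon^{-1/2}\}$. The sets $K_\epsilon$ are nested, so almost every $y\in U$ lies in all of them. For such $y$, the norm $\|w_\epsilon(y)\|$ grows at most polynomially in $1/\epsilon$. Hence $\operatorname{vol}U_\epsilon\to\operatorname{vol}U$ as $\epsilon\to0$.

The left side of \eqref{eq:large} is at most $\sum_{i,j}|\partial_iw_{\epsilon,j}|/(1+|w_{\epsilon,j}|)$. On a line parallel to the $i$-th axis, $w_{\epsilon,j}$ has a uniformly bounded number of monotone pieces. Each piece contributes at most $2\epsilon^{-1/2}$ to the integral of the $(i,j)$ term over the part of the line in $U_\epsilon$. Integrating \eqref{eq:large} gives $\epsilon^{-1}\operatorname{vol}U_\epsilon\le C\epsilon^{-1/2}$, which is impossible for small $\epsilon$.

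Now let $y\notin K$. There are $\epsilon,\rho>0$ such that $\|r\|<\rho$ implies $\nu(w)>\epsilon$. Rescale time so that $\dot w=-J^\top r$. Once $\|r\|<\rho$, this remains true, and
\[
(1+\|w\|)\,\|\dot w\|\ge\epsilon\|r\| .
\]
If $r$ reaches $0$, the trajectory stops. Otherwise, \eqref{eq:energy} gives
\[
\frac{d}{dt}\log(1+\|w\|)\le\frac{\|\dot w\|}{1+\|w\|}\le\frac{\|\dot w\|^2}{\epsilon\|r\|}=-\frac1\epsilon\frac{d}{dt}\|r\| .
\]
So the trajectory is bounded, and $\|\dot w\|\ge c\|r\|$ from then on. This gives $\cL_\infty=0$ and \eqref{eq:lgi} with $\theta=1/2$. We may take $\ell_0=\rho^2/(2n)$. \qed

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

In the coordinates $\zeta=(z,a,b)$ of (S1), let $F=\|a\|^2+\kappa z^p$, and let $M(\zeta)$ be the inverse of the metric tensor of $\cM$. We first study the dynamics on $\cM$, allowing a forcing term to cover the discrete iteration.

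\begin{lemma}\label{lem:ode}
There is $\rho>0$ with the following property. Suppose $\zeta(0)$ is close enough to $0$, $z(0)>0$ and $\|a(0)\|\le z(0)^{p-1}$. Suppose that, while $\zeta$ is in the chart,
\[
\dot\zeta=-M(\zeta)\nabla F(\zeta)+E(t),\qquad\|E(t)\|\le\tfrac\rho2\,z(0)^{p-1}e^{-t}.
\]
Then $\zeta$ has length $O(z(0))$, it converges to a point $\zeta(\infty)$ with $z=0$ and $a=0$, and
\[
F\asymp z^p,\qquad\|\nabla F\|\asymp z^{p-1},\qquad\|\zeta(t)-\zeta(\infty)\|\asymp z\asymp(1+t)^{-1/(p-2)} .
\]
\end{lemma}

\begin{proof}
For $z>0$ we have $\nabla F=(p\kappa z^{p-1},2a,0)+O(z^p)$. Since $M$ is positive definite, there are $c\in(0,1]$ and $C$ such that, near $0$ and whenever $\|E\|\le z^{p-1}$,
\[
\tfrac{d}{dt}\|a\|\le-c\|a\|+Cz^{p-1},\qquad\|\dot\zeta\|\le C(\|a\|+z^{p-1}).
\]
Put $A=2+2C/c$. Let $T$ be the first time at which one of the conditions
\[
0<z<\rho,\qquad\|b\|<\rho,\qquad\|a\|<Az^{p-1},\qquad z^{p-1}>\tfrac12z(0)^{p-1}e^{-t}
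\]
fails. Before $T$ we have $\|E\|\le\rho z^{p-1}$. Since $p\ge3$, for small $\rho$ we also have
\[
\big|\tfrac d{dt}\log z^{p-1}\big|\le(p-1)C(A+1)\rho\le c/2 .
\]
Hence $z^{p-1}\ge z(0)^{p-1}e^{-t/2}$. The ratio $q=\|a\|/z^{p-1}$ satisfies $\dot q\le-cq/2+C$, so $q\le\max\{1,2C/c\}<A$. Thus only the conditions $z<\rho$ and $\|b\|<\rho$ can fail at $T$.

Before $T$, we have $F\asymp z^p$ and $\|\nabla F\|\asymp z^{p-1}$. For small $\rho$ the forcing is dominated by the gradient, so
\[
-\dot F\asymp z^{2p-2}\asymp F^{2-2/p},\qquad\|\dot\zeta\|\le-C'\tfrac{d}{dt}F^{1/p}.
\]
The length from any time $t$ up to $T$ is therefore $O(z(t))$. If $\zeta(0)$ is small enough, this excludes the last two failures, and $T=\infty$. Integrating the relation for $\dot F$ gives $F\asymp(1+t)^{-p/(p-2)}$. Finally, the distance to the limit is at least $z(t)$ and at most the remaining length.
\end{proof}

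\emph{Gradient flow.} Let $\bar w\in\cM$ have coordinates $(z_0,0,0)$ with $z_0>0$ small. Let $\Omega$ be a ball of radius $\delta_0\ll z_0^{p-1}$ around $\bar w$ in the full parameter space. By (S2),
\[
\tfrac{d}{dt}\tfrac12\delta^2=\langle w-\pi(w),\dot w\rangle\le-c\delta .
\]
A trajectory from $\Omega$ thus reaches $\cM$ by time $\delta_0/c$, after moving a distance $O(\delta_0)$. It stays on $\cM$ for as long as it is near $w^*$. Its velocity is then tangent to $\cM$, so it equals $-\nabla_\cM\cL_n$ by (S3). Lemma~\ref{lem:ode} applies with $E=0$. It shows that the trajectory stays near $w^*$ and gives the three estimates.

At the limit, $z=0$ and $a=0$. For even $p$, (S1) and (S2) make it a local minimum. For odd $p$, decreasing $z$ lowers the loss.

\emph{The discrete iteration.} Put $\eta_k=1/(k+k_0)$ and $d_k=\dist(w_k,\cM)$, with $w_0\in\Omega$. Let $G$ bound the elements of $\partial\cL_n$ near $w^*$. While the iterates are near $w^*$, (S2) gives
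\[
d_{k+1}^2\le\|w_{k+1}-\pi(w_k)\|^2\le d_k^2-2c\eta_kd_k+G^2\eta_k^2 .
\]
If $d_k\ge G^2\eta_k/c$, then $d_{k+1}\le d_k-c\eta_k/2$. Otherwise $d_{k+1}\le H\eta_k/2$, where $H=2(G^2/c+G)$. So $d_k\le H\eta_k$ holds after a displacement of $O(\delta_0+1/k_0)$. It persists from then on, because $\eta_{k+1}/\eta_k$ is close to $1$ for large $k_0$.

Interpolate the iterates linearly at the times $t_k=\sum_{j<k}\eta_j$. On $[t_k,t_{k+1}]$, the derivative $D\pi(w^{(t)})$ differs by $O(\eta_k)$ from the projection onto $T_{\pi(w_k)}\cM$. By (S3),
\[
\tfrac{d}{dt}\pi(w^{(t)})=-\nabla_\cM\cL_n(\pi(w^{(t)}))+O(\eta_k),\qquad\eta_k\le\frac{e^{-t}}{k_0-1}.
\]
For large $k_0$, Lemma~\ref{lem:ode} applies to the projected curve, and in particular the iterates never leave the neighborhood. The distance $d_k=O(e^{-t_k})$ is negligible against the polynomial rates, and $t_k\sim\log k$. This proves the last assertion. \qed

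\end{document}
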